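# A Sharp Sample-Size Threshold for Sparse Gaussian Vector Error Correction Models of Growing Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Shestopaloff (2023) state that the rows of a sparse cointegration matrix can be learned at rate $\sqrt{\log p/T}$, and ask what happens when the rank $r$ grows. We study Gaussian Vector Error Correction Models started at zero, with well-conditioned noise, at most $q$ non-zero coefficients per equation, and stable roots of modulus at most a fixed $\lambda<1$. For fixed $q\ge25$, $p>r\to\infty$ and $\log p=o(r)$, uniformly consistent estimation has a sharp threshold at
$$T=\frac{1+\lambda}{1-\lambda}\,r .$$
Below it, every procedure makes a constant error in the worst case, even when the noise covariance is known to be the identity. If the covariance is unknown, the number of non-zero rows, which those authors use as the rank, cannot be determined either. Above the threshold, best subset least squares attains the rate $\sqrt{\log(pT)/T}$, with no bound on the coefficients or on the conditioning of the design.

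## 1 Introduction

We observe $Y_1,\dots,Y_T\in\mathbb R^p$ from the Vector Error Correction Model (VECM)
$$\Delta Y_t=\Pi Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\Sigma)\text{ iid},\qquad Y_0=0. \tag{1}$$
Write $\Pi_j$ for row $j$ of $\Pi$ and $\nu(\Pi)$ for the number of non-zero rows. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and the loss is $L(\hat\Pi,\Pi)=\max_j\|\hat\Pi_j-\Pi_j\|$. The $e_j$ are coordinate vectors, and $J_m$ is the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Total variation distance and Kullback–Leibler divergence are written TV and KL. Throughout,
$$\tau=\frac{1+\lambda}{1-\lambda}.$$

### 1.1 Sparse VECM and a motivation for growing rank

Yang and Shestopaloff (2023), henceforth YS, make two asymptotic statements about a Spike-and-Slab Lasso posterior. Their Lemma 7 asserts concentration at rate $q\sqrt{\log p/T}$ for a row with $q$ non-zero entries, with no restriction on the rank. Their Theorem 8 asserts consistent rank estimation for fixed $r$ and $q$, where the rank is counted as the number of non-zero rows. YS work with $\Pi$ multiplied on the right by an orthogonal matrix, which changes neither $L$ nor $\nu$. We place the sparsity on $\Pi$ itself, as in their simulations.

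YS regard $T>pr$ as the natural feasibility condition. They propose extending the theory to $r\to\infty$ and to unknown covariance matrices. By analogy with sparse regression, one might expect $T\gg q\log p$ to suffice at every rank, since each equation has only $q$ coefficients and every regressor receives fresh noise at every date.

This expectation fails. Fix $\lambda<1$ and $\gamma\in(0,1)$. For the class described in the abstract (Definition 1), we prove the following.

* If $r$ is large, $p>r$ and $T\le(1-\gamma)\tau r$, then $\Pi$ cannot be estimated uniformly to a fixed accuracy, even with $q=25$ and $\Sigma=I$. With unknown $\Sigma$, $\nu(\Pi)$ cannot be determined, even with $q=6$, bounded $\|\Pi\|$, and non-zero rows bounded away from zero (Theorem 6).
* If $T\ge(1+\gamma)\tau r$ and $T\gtrsim q^4\log(pT)$, an explicit estimator has loss $O(q^2\sqrt{\log(pT)/T})$ uniformly over the class (Theorem 9).

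The construction is suggested by the simulation design of YS, a Jordan chain of length $r$ started at zero. A weighted chain can serve as a delayed feedback loop. We attach such a loop to a small explosive system so that the combined system is stable, although the feedback cannot be detected before time $(1-\gamma)\tau r$.

### 1.2 Literature Review

YS derive their statements from the regression theory of Ročková and George (2018), and take their decomposition from Liang and Schienle (2019). For sparse autoregressions, Basu and Michailidis (2015) and Fattahi, Matni and Sojoudi (2019) obtain sample sizes polylogarithmic in the dimension, under quantitative stability and design conditions. Simchowitz et al. (2018) dispense with mixing, at the price of a log-determinant of Gramians. Ziemann et al. (2023) treat the sparse case by related methods. Our upper bound follows their small-ball and self-normalisation scheme. The additional ingredient is Lemma 8, which bounds the log-determinant independently of the parameters.

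Tsiamis and Pappas (2021) show that chains can be exponentially hard to learn when the noise is degenerate. In our examples the noise is well-conditioned. Naeem, Khazraei and Pajic (2023) study the large transients of stable Jordan blocks and their effect on least squares.

The closest negative results concern repeated explosive roots, for which least squares is inconsistent (Nielsen 2008; Phillips and Magdalinos 2013; Sarkar and Rakhlin 2019). Our explosive blocks draw on that phenomenon, and on the fact that different Markov processes can share their bridges (Levy, Frezza and Krener 1990; Fitzsimmons 1998). The feedback loop uses classical pole placement (Kailath 1980). Lemma 7 is a bound of a known type (Pták and Young 1980; Szehr, Reeb and Wolf 2015).

We are not aware of an earlier lower bound that grows linearly with the rank for all estimators under bounded row sparsity, well-conditioned noise and a fixed spectral gap.

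### 1.3 Organisation

Section 2 gives the model class and the constructions. Section 3 proves the lower bound and Section 4 the matching upper bound. Section 5 concludes. Two technical proofs are in the appendix.

## 2 Methodology

### 2.1 The model class

**Definition 1 (Sparse VECM with a spectral gap).** For $p\ge2$ and $\lambda\in[0,1)$, let $\mathcal M(p,r,q,\lambda)$ be the set of pairs $(\Pi,\Sigma)$ such that:

1. every row of $\Pi$ has at most $q$ non-zero entries;
2. $\Pi=\alpha\beta^\intercal$, where $\alpha,\beta$ have full column rank at most $r$, and all eigenvalues of $I+\beta^\intercal\alpha$ have modulus at most $\lambda$;
3. $I/3\preceq\Sigma\preceq3I$.

Condition 2 is the usual I(1) condition (Johansen 1995) with a quantitative gap. The simulation design of YS, with unit noise variance, belongs to $\mathcal M(p,r,2,0)$.

### 2.2 Hiding an explosive block in a stable system

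**Lemma 2 (Delayed stabilisation).** Fix $\lambda\in[0,1)$, $\gamma\in(0,1)$ and $d\ge3$. There is $\kappa>0$ with the following property. If all eigenvalues of $A\in\mathbb R^{d\times d}$ lie within $\kappa$ of $1$, then there are $B,c>0$ such that, for all large $r$, some real $r\times r$ matrix
$$\Psi=\begin{pmatrix}A+E&U\\ V&C\end{pmatrix}$$
satisfies:

(a) The only eigenvalue of $\Psi$ is $\lambda$.

(b) We have $\|C\|\le B$. Each row of $C-I$ has at most four non-zero entries and norm at least $1-\lambda$. The block $U$ has one non-zero column. The block $V$ has one non-zero row, and in that row $C$ vanishes off the diagonal.

(c) For all integers $0\le t\le T_*:=(1-\gamma)\tau r$,
$$\|EA^t\|+\|VA^t\|+\|UC^t\|\le e^{-cr}.$$

*Proof.* Below, $K$ denotes constants independent of $r$, and $r$ is large.

*Step 1: constants.* Put
$$\omega(z)=\frac{(1-\lambda)z}{1-\lambda z},\qquad H(\omega)=1+(1-\gamma/4)(1+\lambda)(\omega-1),\qquad h(z)=H(\omega(z)).$$
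Then $|\omega(z)|\le1$ on the unit disc. Also $h(1)=1$, $h'(1)=(1-\gamma/4)\tau$ and $h(-1)=-1+\gamma/2$.

As a real Möbius map with no pole in the unit disc, $h$ sends the disc $|z|\le s$ onto the disc with diameter $[h(-s),h(s)]$. We can therefore fix $s\in(0,1)$ so close to $1$ that
$$\max_{|z|\le s}|h(z)|=h(s)\le s^{(1-\gamma/3)\tau}.$$
Set $k=\lceil(1-\gamma/3)r\rceil$, $l=\lfloor\gamma r/10\rfloor$ and $m=k+l+d$. Then $d+m+l\le r$, and with $c_0=\frac13\gamma\tau\log(1/s)$,
$$|h(z)|^k\le s^{T_*}e^{-c_0r}\qquad(|z|\le s). \tag{2}$$

Put $c_1=c_0/(4d^2)$ and $\delta=e^{-c_1r}$. Fix $\varrho\in(0,1/4)$ such that $|\omega|\ge e^{-c_1}$ and $|H(\omega)|\ge e^{-c_1}$ on $|\omega-1|\le\varrho$. Choose $\kappa\le c_1/(4\tau)$ so small that the reciprocal eigenvalues of
$$A_0=(A-\lambda I)/(1-\lambda)$$
must lie in $|\omega-1|<\varrho/2$. For $t\le T_*$ we then have
$$\|A^t\|\le K(1+2\kappa)^t\le Ke^{c_1r/2}. \tag{3}$$

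*Step 2: one input and one output.* Let $A_1=A_0+\delta J_d$ and $\mathcal K=[e_d,A_1e_d,\dots,A_1^{d-1}e_d]$. The determinant of $\mathcal K$ is a polynomial in $\delta$ of degree $d(d-1)/2$ with leading coefficient $\pm1$. Hence $|\det\mathcal K|\ge\delta^{d^2-1}$ for small $\delta$, and $g^\intercal:=e_d^\intercal\mathcal K^{-1}$ satisfies $\|g\|\le K\delta^{1-d^2}$.

Put $f(\omega)=\det(I-\omega A_1)$. It has degree $d$, and its zeros lie in $|\omega-1|<\varrho/2$. By construction, $g^\intercal A_1^je_d$ equals $0$ for $j<d-1$ and $1$ for $j=d-1$. The adjugate of $I-\omega A_1$ has degree at most $d-1$, so
$$g^\intercal(I-\omega A_1)^{-1}e_d=\omega^{d-1}/f(\omega). \tag{4}$$

*Step 3: the feedback polynomials.* Let $Q$ be the real polynomial of degree less than $d$ that interpolates $\phi(\omega)=-\omega^{-(d+l+1)}H(\omega)^{-k}$ at the zeros of $f$, with multiplicities. Hermite's formula gives
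$$Q(\omega)=\frac1{2\pi i}\oint_{|\zeta-1|=\varrho}\frac{f(\zeta)-f(\omega)}{(\zeta-\omega)f(\zeta)}\,\phi(\zeta)\,d\zeta .$$
On the contour $|f|\ge1/K$ and $|\phi|\le e^{c_1r}$, so the coefficients of $Q$ are bounded by $Ke^{c_1r}$. Define
$$W=H^kQ,\qquad D=\frac{1+\omega^{d+l+1}W}{f}. \tag{5}$$
Both are polynomials, with $\deg W<m$, $\deg D\le m$ and $D(0)=1$. By (2), for $|z|\le s$,
$$|W(\omega(z))|\le Ks^{T_*}e^{(c_1-c_0)r}\le\tfrac12,\qquad |D(\omega(z))|^{-1}\le K. \tag{6}$$

The coefficients $W_j$ are bounded by $K_1^r$ for a constant $K_1$. The $j$th Taylor coefficient of $1/f$ is bounded by $(2d)^j$. Thus $|D_j|\le(2d)^j$ for $j\le l$, and $|D_j|\le(2d)^j(1+jK_1^r)$ for $j>l$. In the second case $r\le10j/\gamma$. So there is a constant $B_0\ge2$ with $|D_j|\le(B_0/2)^j$ for all $j$.

*Step 4: the matrix.* For a constant $B_1\ge1$ chosen below, set
$$F=B_0J_m-\sum_{j=1}^mD_jB_0^{1-j}e_je_1^\intercal,\qquad x=K_1^{-r}\sum_{j=1}^mW_{j-1}B_0^{1-j}e_j,\qquad C_0=\begin{pmatrix}F&xe_1^\intercal\\0&B_1J_l\end{pmatrix}.$$
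The coefficient bounds show that $\|C_0\|$ is bounded. As $F$ is a rescaled companion matrix, $\det(I-\omega C_0)=D(\omega)$. Direct multiplication gives
$$(1,B_0\omega,\dots,(B_0\omega)^{m-1})(I-\omega F)=D(\omega)e_1^\intercal .$$
Hence the first row of $(I-\omega C_0)^{-1}$ is
$$\frac1{D(\omega)}\Big(\big((B_0\omega)^{j-1}\big)_{j\le m},\ \big(K_1^{-r}B_1^{j-1}\omega^jW(\omega)\big)_{j\le l}\Big). \tag{7}$$

Put $\eta=\delta^{d^2}$ and $\mu=K_1^r/(\eta B_1^{l-1})$. Since $l$ is proportional to $r$, we can fix $B_1$ so large that $\mu B_0^m\le s^{T_*}e^{-r}$. Let
$$\Psi_0=\begin{pmatrix}A_1&\mu e_de_1^\intercal\\ \eta e_{m+l}g^\intercal&C_0\end{pmatrix}.$$
The Schur complement formula, with (4), (7) and (5), gives
$$\det(I-\omega\Psi_0)=fD\Big(1-\omega^2\cdot\frac{\omega^{d-1}}f\cdot\frac{\omega^lW}D\Big)=1 .$$
So $\Psi_0$ is nilpotent. Pad it with zeros to size $r$, and put $\Psi=\lambda I+(1-\lambda)\Psi_0$. This proves (a).

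The sparsity claims in (b) follow from the displayed matrices. Every row of $C-I$ except the first has diagonal entry $\lambda-1$, and the first contains the entry $(1-\lambda)B_0$. This proves (b).

*Step 5: the delay.* We have $\|E\|,\|V\|\le K\delta$. By (3), the first two terms of (c) are at most $Ke^{-c_1r/2}$.

Up to zero padding, the only non-zero row of $UC^t$ is the coefficient of $z^t$ in
$$\frac{(1-\lambda)\mu}{1-\lambda z}\,e_1^\intercal\big(I-\omega(z)C_0\big)^{-1}.$$
By (6) and (7), this row is analytic on $|z|\le s$. Its first $m$ entries are bounded there by $K\mu B_0^m\le Ks^{T_*}e^{-r}$. The others are bounded by $K|W|/\eta\le Ks^{T_*}e^{-c_0r/2}$. Cauchy's estimate multiplies these bounds by $s^{-t}\le s^{-T_*}$, which proves (c). ∎

We now place $\Psi$ inside a VECM of dimension $p>r$. Let $O\in\mathbb R^{d\times d}$ satisfy $\|O\|,\|O^{-1}\|\le r$, and let $b\in\mathbb R^d$. Let $Z$ be the $(p-r)\times r$ matrix with first row $(b^\intercal,0)$ and all other rows zero. Define
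$$\Psi_O=(O\oplus I)\Psi(O\oplus I)^{-1},\qquad \Psi_O^\circ=OAO^{-1}\oplus C,$$
$$\Pi=\begin{pmatrix}\Psi_O-I&0\\Z&0\end{pmatrix},\qquad \Pi^\circ=\begin{pmatrix}\Psi^\circ_O-I&0\\Z&0\end{pmatrix}. \tag{8}$$
The block $C$ depends on neither $O$ nor $b$.

**Lemma 3 (Transfer to a VECM).** If $I/3\preceq\Sigma\preceq3I$, then $(\Pi,\Sigma)\in\mathcal M(p,r,d+1,\lambda)$ and $\Pi$ has rank $r$. For $T\le T_*$, the TV between the laws of the data under $(\Pi,\Sigma)$ and $(\Pi^\circ,\Sigma)$ tends to zero as $r\to\infty$, uniformly in $p,T,O,b,\Sigma$.

*Proof.* Take $\beta^\intercal=(I_r,0)$, and let $\alpha$ consist of the first $r$ columns of $\Pi$. Then $I+\beta^\intercal\alpha=\Psi_O$, so (a) and (b) give the first assertion.

By the chain rule and (c), the KL from the law under $\Pi^\circ$ to the law under $\Pi$ is
$$\frac12\sum_{t=1}^T\mathbb E^\circ\|\Sigma^{-1/2}(\Pi-\Pi^\circ)Y_{t-1}\|^2\le\frac92T\sum_{t<T}\|(\Psi_O-\Psi^\circ_O)(\Psi^\circ_O)^t\|_F^2\le\frac92T^2r^5e^{-2cr}.$$
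Pinsker's inequality completes the proof. ∎

### 2.3 Two explosive blocks

In both blocks the log-likelihood telescopes, so only the last few observations carry information. We shall use the fact that one coordinate of a uniform unit vector in $\mathbb R^5$ has density $\frac34(1-x^2)$ on $[-1,1]$.

**Lemma 4 (Identity covariance).** Let $R=\Omega R_0\Omega^\intercal$, where $R_0=I_4\oplus(-I_4)$ and $\Omega$ is Haar orthogonal. For $a>0$, let $y_t\in\mathbb R^8$ vanish for $t\le0$ and satisfy
$$\Delta^3y_t=aR(y_{t-1}+y_{t-2})+\xi_t,\qquad \xi_t\sim N(0,I_8)\text{ iid}. \tag{9}$$
For every $T$, every possibly randomised estimator based on $y_1,\dots,y_T$ satisfies
$$\mathbb P(\|\hat R-R\|\le1/600)\le1/20 .$$

*Proof.* Write $[i,j]=y_i^\intercal Ry_j$ and
$$\Xi_t=[t,t-1]+[t-1,t-2]+[t,t-2]-3[t-1,t-1].$$
Since $R$ is symmetric, expansion gives $(\Delta^3y_t)^\intercal R(y_{t-1}+y_{t-2})=\Xi_t-\Xi_{t-1}$. Since $R^2=I$, the likelihood is therefore proportional to $\exp(a\Xi_T)$.

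Let $\mathcal L$ be a three-dimensional space containing $y_T,y_{T-1},y_{T-2}$. The posterior is invariant under $R\mapsto\Theta R\Theta^\intercal$ for every orthogonal $\Theta$ that fixes $\mathcal L$ pointwise. It thus suffices to bound
$$\pi_0=\mathbb P_\Theta(\|\Theta R\Theta^\intercal-X\|\le1/600)$$
for fixed $R$ and $X$, with $\Theta$ Haar on this group.

Both eigenspaces of $R$ meet $\mathcal L^\perp$ non-trivially. Choose unit vectors $x,x'\in\mathcal L^\perp$ with $Rx=x$ and $Rx'=-x'$. Then
$$(\Theta x)^\intercal(\Theta R\Theta^\intercal-R)x'=2\langle\Theta x,x'\rangle .$$
Comparing two independent copies of $\Theta$ gives
$$\pi_0^2\le\mathbb P\big(\|\Theta R\Theta^\intercal-R\|\le\tfrac2{600}\big)\le\mathbb P\big(|\langle\Theta x,x'\rangle|\le\tfrac1{600}\big)\le\tfrac1{400}.\qquad∎$$

**Lemma 5 (Unknown covariance).** For $\rho>1$ and a unit vector $v\in\mathbb R^5$, let $S_v=\rho(I-vv^\intercal)+\rho^{-1}vv^\intercal$ and
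$$u_t=S_vu_{t-1}+\zeta_t,\qquad \zeta_t\sim N(0,S_v)\text{ iid},\qquad u_0=0.$$
Under the first prior, $v$ is uniform on the unit sphere of $e_1^\perp$. Under the second, $v$ is uniform on the unit sphere of $\mathbb R^5$, conditioned on $|v_1|\ge0.01$. For every $T$, the two marginal laws of $(u_1,\dots,u_T)$ are within TV $0.45$.

*Proof.* We have $\det S_v=\rho^3$ and $S_v+S_v^{-1}=(\rho+\rho^{-1})I$. Up to a constant, minus twice the log-likelihood is therefore
$$u_T^\intercal S_v^{-1}u_T+(\rho+\rho^{-1})\sum_{t<T}\|u_t\|^2-2\sum_{t\le T}u_t^\intercal u_{t-1}.$$
So $u_T$ is sufficient. After a rescaling that does not depend on $v$, its law is $N(0,I-\theta vv^\intercal)$ for some $\theta\in(0,1)$.

Suppose that $v$ is uniform on the unit sphere of an $m$-dimensional subspace. The mixture is then a product of a standard Gaussian on the orthogonal complement and a spherical law on the subspace. The squared radius of the latter is distributed as the independent sum $\chi^2_{m-1}+(1-\theta)\chi_1^2$.

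Shifting a unimodal density $\varphi$ by $x$ changes it by at most $|x|\sup\varphi$ in TV. The TV between the mixture and $N(0,I_5)$ is thus at most the maximum of the $\chi^2_{m-1}$ density. This maximum is below $0.242$ for $m=4$ and below $0.184$ for $m=5$. Conditioning on $|v_1|\ge0.01$ costs at most $0.015$. The sum is below $0.45$. ∎

## 3 Asymptotic Analysis below the Threshold

**Theorem 6 (Lower bound).** Fix $\lambda\in[0,1)$ and $\gamma\in(0,1)$. There are $c,B,r_0>0$, depending only on $\lambda$ and $\gamma$, such that the following hold whenever $r\ge r_0$, $p>r$ and $T\le(1-\gamma)\tau r$.

(i) For every possibly randomised estimator $\hat\Pi$, there is $\Pi$ with $(\Pi,I)\in\mathcal M(p,r,25,\lambda)$ and $\|\Pi\|\le2r$ such that
$$\mathbb P_{\Pi,I}\Big(\max_{j\le8}\|\hat\Pi_j-\Pi_j\|\ge c\Big)\ge0.9 .$$

(ii) For every possibly randomised estimator $\hat\nu$, there is $(\Pi,\Sigma)\in\mathcal M(p,r,6,\lambda)$, with $\|\Pi\|\le B$ and every non-zero row of norm at least $c$, such that
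$$\mathbb P_{\Pi,\Sigma}\big(\hat\nu\ne\nu(\Pi)\big)\ge1/4 .$$

*Proof of (i).* Take $d=24$ and
$$A=\begin{pmatrix}3I+aR_0&aR_0-3I&I\\I&0&0\\0&I&0\end{pmatrix}.$$
Its eigenvalues solve $(x-1)^3=\pm ax(x+1)$. Fix $a>0$ so small that Lemma 2 applies. In (8), take $b=0$, $\Sigma=I$ and $O=\Omega\oplus r\Omega\oplus r\Omega$, with $\Omega$ Haar orthogonal. Write $R=\Omega R_0\Omega^\intercal$.

Under $\Pi^\circ$, the first 24 coordinates satisfy
$$y_t=(3I+aR)y_{t-1}+r^{-1}(aR-3I)y'_{t-1}+r^{-1}y''_{t-1}+\xi_t,$$
$$y'_t=ry_{t-1}+\xi'_t,\qquad y''_t=y'_{t-1}+\xi''_t .$$
The remaining coordinates are independent of these, and their law does not depend on $\Omega$. These equations and Lemma 2 also show that $\|\Pi\|\le2r$ for large $r$.

Consider the auxiliary model in which the equation for $y_t$ is replaced by (9). Under it, the two conditional means of $y_t$ differ by
$$r^{-1}\{(aR-3I)\xi'_{t-1}+\xi'_{t-2}+\xi''_{t-1}\},$$
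with innovations at non-positive dates read as zero. The KL between the two models is therefore $O(T/r^2)$. By Lemma 3, the auxiliary model is within TV $o(1)$ of the VECM $(\Pi,I)$, uniformly in $\Omega$. In the auxiliary model, the conditional law of all other coordinates given $(y_t)$ does not depend on $\Omega$. So Lemma 4 applies to estimators that use all the data.

The upper left $8\times8$ block of $\Pi$ is $2I+aR+o(1)$. Define $\hat R$ by writing the same block of $\hat\Pi$ as $2I+a\hat R$. If each of the first eight rows has error below $a/3600$, then $\|\hat R-R\|\le1/600$ for large $r$. Averaged over $\Omega$, this event has probability at most $1/20+o(1)$. Some value of $\Omega$ therefore satisfies (i).

*Proof of (ii).* Take $d=5$ and $A=S_{e_5}$, with $\rho\in(1,1.1]$ so close to $1$ that Lemma 2 applies. For each unit vector $v$, choose measurably an orthogonal $O$ with $Oe_5=v$, so that $OAO^{-1}=S_v$. In (8), take
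$$b=(S_v-\rho I)e_1=-(\rho-\rho^{-1})v_1v .$$
Give the first five coordinates the innovation $\zeta_t\sim N(0,S_v)$. Give coordinate $r+1$ the innovation $\zeta_{t,1}+\xi_t$, where $\xi_t$ is an independent standard normal. All other innovations are independent standard normals. The eigenvalues of $\Sigma$ then lie in
$$\Big[\frac{3-\sqrt5}{2\rho},\ \frac{(3+\sqrt5)\rho}2\Big]\subset[1/3,3].$$

Under $\Pi^\circ$, the first five coordinates form the process $u_t$ of Lemma 5, and
$$\Delta Y_{t,r+1}=u_{t,1}-\rho u_{t-1,1}+\xi_t .$$
Thus the conditional law of all other coordinates given $(u_t)$ does not depend on $v$. By Lemmas 3 and 5, the two priors on $v$ give marginal laws of the VECM data within TV $0.45+o(1)\le1/2$.

The first $r$ rows of $\Pi$ have norm at least $\min(1-\lambda,1-\rho^{-1})-o(1)$, and $\|\Pi\|$ is bounded. Under the first prior, row $r+1$ vanishes and $\nu(\Pi)=r$. Under the second, this row has norm at least $0.01(\rho-\rho^{-1})$ and $\nu(\Pi)=r+1$. The two average error probabilities of $\hat\nu$ sum to at least $1/2$, which proves (ii). ∎

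A draw from a posterior is a randomised estimator. Part (i) thus shows that no prior can make YS Lemma 7 hold uniformly over $\mathcal M(p,r,25,0)$ when, for instance, $p=r+1$ and $T=\lfloor r/2\rfloor$, although $\log p/T\to0$ there. Part (ii) limits the extension of YS Theorem 8 to growing rank and unknown covariance. It shows that one cannot reliably tell whether a given series is a pure random walk or error-corrects.

YS assume that each individual series is I(1). If $p\ge r+2$, our examples can be given this property at the cost of one more entry per row. In the proof of Lemma 3, keep $\alpha$ and replace the last column of $\beta^\intercal$ by $-\eta\mathbf 1$, with $\eta>0$. This preserves $\beta^\intercal\alpha$ and $\nu(\Pi)$, and gives each of the first $r$ series the trend $\eta Y_{t,p}$. As $\eta\to0$, the change in the law of the data vanishes uniformly over the priors.

## 4 Estimation above the Threshold

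The upper bound rests on two lemmas, proved in the appendix. The first shows that the transient is essentially over by time $\tau r$. The second controls the growth of the sample Gram matrix afterwards.

**Lemma 7 (Length of the transient).** Let $G$ be a square matrix of size at most $r$, with $\|G\|\le1$ and spectral radius at most $\lambda$. For $s\in(\lambda,1)$ and integers $t\ge0$,
$$\|G^t\|\le\frac{s^t}{1-s}\Big(\frac{1-\lambda s}{s-\lambda}\Big)^r .$$

**Lemma 8 (Growth of a stationary Gram matrix).** Let $(x_t)$ be a centred stationary Gaussian sequence in $\mathbb R^d$, with $x_1,\dots,x_d$ almost surely linearly independent. For $n\ge d$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,
$$\sum_{t=1}^nx_tx_t^\intercal\preceq(n/\delta)^{Kd^2}\sum_{t=1}^dx_tx_t^\intercal,$$
where $K$ is an absolute constant.

We also use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $z_i$ be predictable vectors, let $\xi_i$ be adapted and conditionally $N(0,\sigma^2)$, and let $V_0\succ0$ be fixed. Put $V=V_0+\sum_iz_iz_i^\intercal$. Then, with probability at least $1-\delta$,
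$$\Big\|V^{-1/2}\sum_iz_i\xi_i\Big\|^2\le\sigma^2\log\frac{\det V}{\delta^2\det V_0}. \tag{10}$$

Given $\gamma$, put $n=\lfloor\gamma T/4\rfloor$ and $t_0=T-n$. Our estimator is best subset least squares on the last $n$ equations:
$$\hat\Pi_j\in\operatorname*{argmin}_{\|\theta\|_0\le q}\ \sum_{t=t_0+1}^T(\Delta Y_{t,j}-\theta^\intercal Y_{t-1})^2 .$$

**Theorem 9 (Upper bound).** Fix $\lambda\in[0,1)$ and $\gamma\in(0,1)$. There is $K_0=K_0(\lambda,\gamma)$ such that, if $T\ge(1+\gamma)\tau r$ and $T\ge K_0q^4\log(pT)$, then
$$\sup_{\mathcal M(p,r,q,\lambda)}\mathbb P\big(L(\hat\Pi,\Pi)>\psi\big)\le\frac1{pT},\qquad \psi:=K_0q^2\sqrt{\frac{\log(pT)}T}.$$
If every non-zero row of $\Pi$ has norm above $2\psi$, then the number of rows of $\hat\Pi$ with norm above $\psi$ equals $\nu(\Pi)$ with probability at least $1-1/(pT)$.

*Proof.* Put $d=\min(2q,p)$, $\ell=\log(pT)$ and $\delta=(pT)^{-d-3}$. Constants $K$ and $c$ depend only on $\lambda$ and $\gamma$.

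*Step 1: stationarity of the increments.* If $\Pi=0$, the increments are already stationary. Otherwise, let $X_t=\beta^\intercal Y_t$ and $G_0=I+\beta^\intercal\alpha$. Then
$$X_t=G_0X_{t-1}+\beta^\intercal\varepsilon_t,\qquad \Delta Y_t=\alpha X_{t-1}+\varepsilon_t .$$
The stationary covariance $\Gamma\succ0$ of $X$ satisfies $G_0\Gamma G_0^\intercal\preceq\Gamma$. So $G=\Gamma^{-1/2}G_0\Gamma^{1/2}$ has norm at most one.

As $s\uparrow1$, the ratio of $\log\frac{1-\lambda s}{s-\lambda}$ to $\log\frac1s$ tends to $\tau$. Fix $s$ for which this ratio is at most $(1+\gamma/4)\tau$. Since $t_0-(1+\gamma/4)\tau r\ge\gamma T/8$, Lemma 7 gives $\|G^{t_0}\|\le Ke^{-cT}$.

The vector $\Gamma^{-1/2}X_{t_0}$ has covariance $I-G^{t_0}(G^{t_0})^\intercal$, so its KL to $N(0,I)$ is at most $r\|G^{t_0}\|^4$. For $K_0$ large, $(\Delta Y_t)_{t>t_0}$ is therefore within TV $1/(2pT)$ of a stationary Gaussian sequence. Any $d$ coordinates of that sequence satisfy the independence hypothesis of Lemma 8, because their innovations are non-degenerate.

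*Step 2: growth.* For $S\subset\{1,\dots,p\}$ with $|S|=d$, let $z_i$ be the restriction of $Y_{t_0+i}$ to $S$, and put
$$V_0=\sum_{i=0}^dz_iz_i^\intercal\succ0,\qquad V=\sum_{i=0}^{n-1}z_iz_i^\intercal .$$
With $x_i=z_i-z_{i-1}$, we have
$$\sum_{i\le d}x_ix_i^\intercal\preceq4V_0,\qquad V\preceq2nz_0z_0^\intercal+2n^2\sum_{i\le n}x_ix_i^\intercal .$$
By Step 1 and Lemma 8, outside an event of probability $1/(2pT)+p^d\delta$, all sets $S$ satisfy
$$V\preceq\Lambda V_0,\qquad\text{where }\log\Lambda=Kd^3\ell. \tag{11}$$

*Step 3: the noise term.* Fix $S$ and a row $j$. Condition on the history that determines $V_0$, and apply (10) to the terms with $i>d$ in the sum below. The terms with $i\le d$ contribute a vector of squared norm at most $\sum_{i\le d}\varepsilon_{t_0+i+1,j}^2$. This is at most $K(d+\log(1/\delta))$ with probability $1-\delta$. Hence, on (11) and outside an event of probability $2\delta$,
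$$\Big\|V^{-1/2}\sum_{i=0}^{n-1}z_i\varepsilon_{t_0+i+1,j}\Big\|^2\le Kd^4\ell. \tag{12}$$

*Step 4: the smallest eigenvalue.* Write $\|v\|_V^2=v^\intercal Vv$ and $|v|_*=\sqrt n\|v\|/10$. Condition on the history up to time $t_0+d$, and fix $v$.

For $i>d$, the variable $v^\intercal z_i$ is conditionally Gaussian given its past, with variance at least $\|v\|^2/3$. Its square thus exceeds $\|v\|^2/12$ with conditional probability at least $1/2$. There are at least $n/2$ such indices. By the Azuma–Hoeffding inequality, $|v|_*\le\|v\|_V$ with probability at least $1-e^{-n/16}$.

Take an $\eta$-net of the unit sphere of $\|\cdot\|_{V_0}$, with $\eta=1/(3\sqrt\Lambda)$ and at most $(9\sqrt\Lambda)^d$ points. For $K_0$ large, the inequality holds on the whole net with probability at least $1-\delta$. On (11), this gives $|\cdot|_*\le\sqrt\Lambda$ on the net, and hence $|\cdot|_*\le2\sqrt\Lambda$ on the sphere. Approximating any $v$ on the sphere by a net point, we obtain
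$$|v|_*\le\|v\|_V+3\eta\sqrt\Lambda\le2\|v\|_V,$$
because $\|v\|_V\ge\|v\|_{V_0}=1$. Thus $V\succeq nI/400$.

*Step 5: conclusion.* Over all $S$ and $j$, the total failure probability is at most
$$\frac1{2pT}+p^d(2p+2)\delta\le\frac1{pT}.$$
The error $v=\hat\Pi_j-\Pi_j$ is supported on some $S$. Optimality of $\hat\Pi_j$ gives $\|v\|_V^2\le2v^\intercal\sum_iz_i\varepsilon_{t_0+i+1,j}$. By (12) and Step 4, $\|v\|\le Kd^2\sqrt{\ell/n}$. The assertion about $\nu$ follows from the triangle inequality. ∎

For fixed $q$ and $T$ polynomial in $p$, this rate is optimal. Indeed, with $\Sigma=I$, the rank-one matrices $(\eta e_j-e_1)e_1^\intercal$, $2\le j\le p$, belong to the class. They are $\eta$-separated in $L$ and have pairwise KL at most $\eta^2T$. Fano's inequality gives a lower bound of order $\sqrt{\log p/T}$.

Theorems 6 and 9 together give the threshold.

**Corollary 10 (Sharp threshold).** Fix $\lambda\in[0,1)$ and $q\ge25$. Let $p>r\to\infty$, $\log p=o(r)$ and $T/r\to x\in(0,\infty)$. If $x>\tau$, some estimator has $L(\hat\Pi,\Pi)\to0$ in probability uniformly over $\mathcal M(p,r,q,\lambda)$. If $x<\tau$, none does, even when $\Sigma=I$ is known.

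## 5 Conclusion

### 5.1 Discussions

The threshold is caused by the initial transient. If $\beta^\intercal Y_0$ has its stationary law and $Y_0$ is independent of the later innovations, then the increments are exactly stationary. The proof of Theorem 9 then applies without the condition $T\ge(1+\gamma)\tau r$. The choice between a zero start and a stationary start can therefore change the required sample size from order $r$ to order $\log p$.

The results have several limits.

* Theorem 6(ii) concerns the row count used by YS. The matrix rank equals $r$ under both priors, and we prove no threshold for it.
* The examples are worst cases. They contain exponentially small entries and have paths that grow exponentially throughout the sample.
* In Theorem 6(i), $\|\Pi\|$ grows with $r$. In Theorem 6(ii) it is bounded, but $\Sigma$ is unknown and not diagonal.
* We have not optimised the dependence on $q$ or studied the window $T=(1+o(1))\tau r$.

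### 5.2 Contribution

First, sparsity, well-conditioned noise and a spectral gap do not suffice to learn a VECM started at zero from logarithmically many observations. This bounds how far the statements of YS can be extended to growing rank, under any prior. Secondly, the boundary is exactly $\frac{1+\lambda}{1-\lambda}r$ to first order, in the regime of Corollary 10. Lastly, for bounded sparsity the condition $T>pr$ is unnecessary: beyond the boundary, the dimension enters only through its logarithm.

## A Technical appendix

### A.1 Proof of Lemma 7

Let $\mu_i$ be the eigenvalues of $G$, with multiplicity, and put $b(z)=\prod_i(z-\mu_i)/(1-\bar\mu_iz)$. By Cayley–Hamilton, $b(G)=0$. Let $h$ be the sum of the principal parts of $z^t/b(z)$ at the $\mu_i$. For $|z|>s$,
$$h(z)=\frac1{2\pi i}\oint_{|\zeta|=s}\frac{\zeta^t}{b(\zeta)(z-\zeta)}\,d\zeta .$$
Both $z^t/b-h$ and $bh$ are rational with no poles in the closed unit disc. Hence $G^t=(bh)(G)$.

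Von Neumann's inequality states that $\|\varphi(G)\|\le\max_{|z|=1}|\varphi(z)|$ for any such rational function $\varphi$ when $\|G\|\le1$. Since $|b|=1$ on the unit circle, $\|G^t\|\le\max_{|z|=1}|h(z)|$. On $|\zeta|=s$, each factor of $b$ has modulus at least $(s-\lambda)/(1-\lambda s)$, a number less than one. Bounding the integral proves the lemma. ∎

### A.2 Proof of Lemma 8

We use Carbery and Wright (2001, Theorem 8). If $P$ is a polynomial of degree at most $k$ in a Gaussian vector and $\mathbb E|P|>0$, then
$$\mathbb P(|P|\le x\,\mathbb E|P|)\le Kkx^{1/k}\qquad(x>0),$$
with $K$ absolute.

*Volumes.* For $k\le d$, let $\mathcal E_k(t)$ be the span of $x_t,\dots,x_{t+k-1}$, and let $D_k(t)$ be the $k$-dimensional volume that these vectors generate. Put $\mathcal E_0=\{0\}$ and $D_0=1$. The square $D_k(t)^2$ is a polynomial of degree $2k$. By stationarity, its mean $m_k^2>0$ does not depend on $t$.

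The inequality above, Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$M^{-1}\le D_k(t)/m_k\le M\quad\text{for all }k\le d,\ t\le n+1,\qquad M=(n/\delta)^{Kd}.$$
We work on this event, and put $\sigma_k=m_k/m_{k-1}$.

*Residuals.* Let $f_k(t)$ be the component of $x_{t+k-1}$ orthogonal to $\mathcal E_{k-1}(t)$. Let $b_k(t)$ be the component of $x_t$ orthogonal to $\mathcal E_{k-1}(t+1)$. Their norms are ratios of volumes, so both lie within a factor $M^2$ of $\sigma_k$. Since $\|b_k(1)\|$ is non-increasing in $k$, we have $\sigma_k\le M^4\sigma_j$ for $j\le k$.

As in the Levinson–Durbin recursion, one further projection gives, for $k<d$,
$$f_{k+1}(t)=f_k(t+1)-\theta\,b_k(t),\qquad b_{k+1}(t)=b_k(t)-\theta'f_k(t+1).$$
The projection coefficients satisfy $|\theta|,|\theta'|\le M^4$, by Cauchy–Schwarz.

*Initial bound.* Fix any $v$ with $\sum_{t\le d}(v^\intercal x_t)^2\le1$. Induction on $k$ gives
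$$|v^\intercal f_k(t)|,\ |v^\intercal b_k(t)|\le(2M^4)^{k-1}\qquad\text{whenever }t+k-1\le d .$$
Let $P_k(t)$ be the orthogonal projection onto $\mathcal E_k(t)$, and put $a_k(t)=\sigma_k\|P_k(t)v\|$. The vectors $f_1(1),\dots,f_k(1)$ form an orthogonal basis of $\mathcal E_k(1)$. Therefore
$$a_k(1)\le dM^6(2M^4)^d. \tag{13}$$

*Propagation.* For $k<d$, the operator $P_k(t+1)-P_k(t)$ is the difference of the rank-one projections onto $f_k(t+1)$ and $b_k(t)$. It vanishes on $\mathcal E_{k+1}(t)^\perp$. Its norm is the sine of the angle between these two vectors, which is
$$\frac{\|f_{k+1}(t)\|}{\|f_k(t+1)\|}\le M^4\frac{\sigma_{k+1}}{\sigma_k}.$$
Hence
$$a_k(t+1)\le a_k(t)+M^4a_{k+1}(t).$$
Moreover, $a_d(t)$ is constant in $t$, because $P_d(t)=I$. Descending induction on $k$ gives
$$\max_{t\le n}a_1(t)\le d(nM^4)^d\max_ka_k(1).$$
Finally, $|v^\intercal x_t|\le Ma_1(t)$. Together with (13), this yields $\sum_{t\le n}(v^\intercal x_t)^2\le(n/\delta)^{Kd^2}$ for a larger absolute constant $K$. The event does not depend on $v$, so the matrix inequality follows. ∎
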